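# The retrieval boundary of extremely diluted symmetric Q-Ising neural networks at arbitrary gain: Q = 3 and even Q

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equilibrium properties of extremely diluted symmetric $Q$-Ising networks with uniformly distributed patterns are studied without the replica-symmetric approximation. For $Q=3$, for even $Q\ge4$ and for $Q=\infty$, at any gain parameter and any positive temperature, the spin-glass phase is proved to have infinitely many levels of replica symmetry breaking and susceptibility $\alpha^{-1/2}$, where $\alpha$ is the loading. For these models the storage capacity is therefore exactly $1$ whenever the point $\alpha=1$ lies in the spin-glass phase. Replica symmetry gives $2/\pi$ at zero temperature and small gain. The upper bound $1$ holds for every $Q$.

## 1. Introduction

Bollé, Carlucci and Shim [1] derived the replica-symmetric phase diagrams of extremely diluted symmetric networks with $Q=3,4$ and $\infty$. At zero temperature and small gain parameter they found the capacity $2/\pi$ for every $Q$. Their retrieval boundary is strongly re-entrant, and its upper branch lies where replica symmetry is unstable. Following work on $Q=2$ [2, 3], they raised for $Q=3$ the conjecture that full replica symmetry breaking turns this branch into a horizontal line.

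For $Q=2$ this is Toulouse's prediction [4] for the Sherrington–Kirkpatrick model, which has recently been proved. Lopatto [5], after Zhou [6] near the critical temperature, showed that the support of the Parisi measure accumulates at zero. Pei [7] gave another proof and deduced the phase boundary. For $Q\ge3$ the underlying spin glass is the Ghatak–Sherrington model [8]. Its free energy is known [9], and full replica symmetry breaking has been found for $Q=3$ by replica methods [10].

Two obstacles appear for $Q\ge3$. First, the single-neuron response becomes a staircase at low temperature, whereas the proof in [7] uses its concavity. Second, for $Q=3$ one should not expect the result at every prescribed activity. At activity $0.05$ a numerical example of Panchenko [9, section 2.1] breaks replica symmetry before the de Almeida–Thouless instability.

The purpose of this work is to prove the conjecture at positive temperature, with no restriction on the gain, for $Q=3$ and all even $Q\ge4$. The case $Q=\infty$ follows as a limit. Concavity is replaced by bounds on a Laplace transform. For even $Q$ these come from reflections of the neuron states. For $Q=3$ they come from total positivity and from comparing equilibrium with the silent configuration. The upper bound on the capacity is an application of [11].

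Section 2 defines the model and states the results. Section 3 reduces them to a one-dimensional proposition. Section 4 verifies its hypotheses and obtains the retrieval boundary. Section 5 contains concluding remarks, and the appendix proves the proposition.

## 2. The model

The neurons $\sigma_1,\dots,\sigma_N$ take $Q$ equidistant values from $-1$ to $1$. We write $\mathrm{Tr}$ for the sum over these values, or for the integral over $[-1,1]$ if $Q=\infty$. There are $\lfloor\alpha c\rfloor$ patterns $\xi^\mu$, whose entries are independent and uniform on the same set, with variance $A$. The Hamiltonian is
$$H=-\sum_{i<j}\frac{c_{ij}}{Ac}\sum_\mu\xi_i^\mu\xi_j^\mu\,\sigma_i\sigma_j+b\sum_i\sigma_i^2 ,$$
where the $c_{ij}$ are independent Bernoulli variables of mean $c/N$. Throughout, $b>0$ and $T=1/\beta>0$.

Let $m_\mu=(AN)^{-1}\sum_i\xi^\mu_i\sigma_i$. The network *retrieves* if the Gibbs average satisfies
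$$\liminf_{c\to\infty}\,\liminf_{N\to\infty}\,\mathbb E\langle|\mathbf m|^2\rangle>0 .$$
The capacity $\alpha_c(b,T)$ is the supremum of the loadings at which it retrieves.

Without condensed patterns the network reduces to a Gaussian spin glass (section 4.3). Put $s=s_*\sigma$ with $s_*^2=\beta\sqrt\alpha$, and let $\nu$ be the image of the measure $\mathrm{Tr}\,e^{-\beta b\sigma^2}$. With independent standard Gaussians $z_{ij}$, define
$$F(h)=\lim_N\frac1N\,\mathbb E\ln\int\exp\Big(N^{-1/2}\sum_{i<j}z_{ij}s_is_j+h\sum_is_i\Big)d\nu^{\otimes N}.$$
The paramagnetic solutions of [1] satisfy
$$\chi=\beta\,\frac{\mathrm{Tr}\,\sigma^2e^{-\beta\tilde b\sigma^2}}{\mathrm{Tr}\,e^{-\beta\tilde b\sigma^2}},\qquad\tilde b=b-\frac{\alpha\chi}2 .\tag{1}$$
They assign to $F(0)$ the value $\ln\mathrm{Tr}\,e^{-\beta\tilde b\sigma^2}-\alpha\chi^2/4$. We call $(\alpha,b,T)$ *glassy* if no solution with $\alpha\chi^2\le1$ gives the true value. By continuity and compactness, the glassy points form an open set.

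**Theorem 1.** *Let $Q=3$, or $Q\ge4$ be even, or $Q=\infty$, and let $(\alpha,b,T)$ be glassy. At every equilibrium self-overlap, zero is an accumulation point of the support of the Parisi measure. Moreover $F(h)=F(0)+h^2/2+o(h^2)$. In the original units, the susceptibility is $\alpha^{-1/2}$.*

**Theorem 2.**

*(a) For every $Q$ and $\alpha>1$, $\ \lim_c\limsup_N\mathbb E\langle|\mathbf m|^2\rangle=0$.*

*(b) For $Q$ as in theorem 1, the network retrieves at every glassy point with $\alpha<1$. Hence $\alpha_c(b,T)=1$ whenever $(1,b,T)$ is glassy.*

For even $Q$, equation (1) gives $\chi\ge\beta(Q-1)^{-2}$. Thus $\alpha_c=1$ for all $b$ once $T<(Q-1)^{-2}$.

For $Q=3$, let $b_*$ be the gain below which the ground-state energy per neuron of the spin glass at $\alpha=1$ is negative. A one-step replica estimate is $b_*\approx0.88$ [12]. The paramagnetic values are at most $-\ln(1-T)$, while $F(0)\to\infty$ as $T\to0$ if $b<b_*$. Thus $\alpha_c=1$ for every $b<b_*$ and all sufficiently small $T>0$.

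## 3. Mean-field theory with broken replica symmetry

Panchenko [9, theorems 1 and 2] proved that $F(h)=\sup_\rho P_h(\rho)$. The self-overlap $\rho$ runs over the convex hull of the values of $s^2$, and
$$P_h(\rho)=\inf_{\zeta,\lambda}\Big\{\Phi(0,h)-\lambda\rho-\frac12\int_0^\rho t\,\zeta(t)\,dt\Big\}.\tag{2}$$
Here $\zeta$ is a distribution function on $[0,\rho]$, $\lambda\in\mathbb R$, and
$$\Phi_t+\tfrac12(\Phi_{xx}+\zeta\Phi_x^2)=0,\qquad\Phi(\rho,x)=\ln\int e^{xs+\lambda s^2}d\nu .$$
A minimizing $d\zeta$ is a Parisi measure.

We use the standard calculus of this equation [13, 14], which holds for general bounded spins [15]. The function $\Phi$ is even and strictly convex in $x$. Its $x$-derivatives are bounded and depend continuously on $\rho$, $\lambda$ and $\zeta\in L^1$. With $W$ a Brownian motion,
$$\Phi(0,h)=\max_{u\ \rm adapted}\mathbb E\Big[\Phi\Big(\rho,\,h+\int_0^\rho\zeta u\,dt+W_\rho\Big)-\frac12\int_0^\rho\zeta u^2dt\Big].\tag{3}$$
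Let $dX_t=\zeta\Phi_x(t,X_t)dt+dW_t$ with $X_0=0$, and put $\Gamma(t)=\mathbb E\Phi_x(t,X_t)^2$. Then $\Gamma'=\mathbb E\Phi_{xx}^2$. At $h=0$ the variation of the functional in (2) with respect to $\zeta$ is $\frac12\int\delta\zeta\,(\Gamma-t)\,dt$, and stationarity in $\lambda$ reads
$$\mathbb E\,(\Phi_{xx}+\Phi_x^2)(\rho,X_\rho)=\rho .\tag{4}$$

**Lemma 1.** *For $Q\ge3$ the function $P_0$ attains its maximum, and does so only at interior points. There every minimizer has $\lambda=0$.*

*Proof.* The function $P_0$ is upper semicontinuous. For interior $\rho$ the functional is coercive in $\lambda$, so minimizers exist. They share the same $\lambda$, by (3) and the strict convexity of the terminal condition in $(x,\lambda)$. By (4), $\lambda$ tends to $-\infty$ at the lower endpoint and to $+\infty$ at the upper one.

Move a minimizer from $\rho$ to $\rho'$ by truncating $\zeta$ or extending it by $1$. This gives
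$$P_0(\rho')\le P_0(\rho)-\lambda(\rho'-\rho)+O(|\rho'-\rho|)$$
uniformly, which excludes the endpoints. By (4), $\mathbb E(\Phi_{xx}+\zeta\Phi_x^2)\ge\zeta\rho$ at time $\rho$, with equality for $\zeta=1$. The error term can therefore be replaced by $o(|\rho'-\rho|)$, locally uniformly. Take $\rho'$ to be a maximizer and let $\rho$ approach it from either side. The limits are minimizers at $\rho'$ with $\lambda\ge0$ and with $\lambda\le0$. ∎

Fix such a maximizer and minimizer. The measure $d\zeta$ is carried by the maximizers of $t\mapsto\int_0^t(\Gamma(t')-t')dt'$. Since $\Gamma(0)=0$ and $\Gamma(\rho)<\rho$,
$$\Gamma(t)=t,\quad\Gamma'(t)\le1\qquad\text{on the support.}\tag{5}$$
Itô's formula, (4) and (5) give
$$\chi_0:=\Phi_{xx}(0,0)=\rho-\Gamma(\rho)+\int_0^\rho\zeta\,\Gamma'dt=\int_0^\rho\zeta\,dt .$$
If the support is $\{0\}$, then $\chi=\rho/\sqrt\alpha$ solves (1), satisfies $\alpha\chi^2\le1$ and gives the value $F(0)$. This is excluded at a glassy point. If the support accumulates at zero, (5) gives $\chi_0^2=\Gamma'(0)=1$.

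It remains to exclude a *gap*, that is, a smallest positive point $q$ of the support. Write $\zeta_0$ for the value of $\zeta$ on $[0,q)$. If $\zeta_0=0$, then $X_q$ is Gaussian. The Poincaré inequality, which is strict for the nonlinear function $\Phi_x(q,\cdot)$, then gives $q=\Gamma(q)<q\Gamma'(q)\le q$. So $\zeta_0>0$ and zero belongs to the support. Consequently $\chi_0\le1$ and $\int_0^q\Gamma=q^2/2$.

Let $\mathsf E$ denote expectation over a standard Gaussian $y$, and set
$$V(y)=\zeta_0[\Phi(q,\sqrt q\,y)-\Phi(0,0)],\qquad Z(x)=\mathsf E\,e^{V(x+y)}=e^{\zeta_0[\Phi(0,\sqrt qx)-\Phi(0,0)]}.$$
By Girsanov's theorem, $\mathsf E_V=\mathsf E[e^V\,\cdot\,]$ is expectation under the law of $X_q/\sqrt q$. Put $\varepsilon=Z''(0)=\zeta_0q\chi_0$ and $r=\zeta_0q/\chi_0$. Then $\varepsilon=\mathsf E_V[yV']=\mathsf E_V[V''+V'^2]$, and Itô's formula gives $\mathsf E_VV=\frac12\zeta_0^2\int_0^q\Gamma$. The conditions above become
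$$\mathsf E_VV'^2=4\,\mathsf E_VV=\varepsilon r,\qquad\mathsf E_VV''^2\le\varepsilon r,\qquad0<\varepsilon\le r<1.\tag{6}$$

**Proposition.** *Let $V$ be even, convex and smooth with bounded derivatives. Put $Z(x)=\mathsf Ee^{V(x+y)}$ and $\varepsilon=Z''(0)$. Suppose that $Z(0)=1$ and that (6) holds. Then each of the following is impossible.*

*(I) $Z(x)\le e^{\varepsilon x^2/2}$ for all $x$.*

*(II) For some $n\in[1,1/r]$, with $p=1-e^{-\varepsilon[1+n(1-r)]/4}$ and $\ell^2=\varepsilon/p$, one has everywhere*
$$Z(x)\le1-p+p\cosh\ell x,\qquad V'^2\le nr\ell^2 .$$

Section 4 shows that a gap forces (II) for $Q=3$, and (I) for even $Q$ and $Q=\infty$. So there is no gap, and $\chi_0=1$.

The expansion of $F$ now follows by a continuity argument of the kind used in [7]. Keep a maximizer $\rho$ of $P_0$ and use a minimizer for $P_h(\rho)$. This gives $F(h)-F(0)\ge\Phi(0,h)-\Phi(0,0)$. Using instead a maximizer $\rho_h$ of $P_h$ and a minimizer for $P_0(\rho_h)$ gives the reverse inequality. In both cases every limit point of the parameters as $h\to0$ is optimal at $h=0$. Both bounds are therefore $h^2/2+o(h^2)$, which proves theorem 1.

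## 4. Thermodynamic and retrieval properties

### 4.1. $Q=3$

Here $\nu(\{0\})=1$, so $\Phi>0$.

**Lemma 2.** *The function $Y=e^{\zeta_0\Phi(0,\cdot)}-1$ satisfies $Y(x)\le Y(0)\cosh\big(x\sqrt{Y''(0)/Y(0)}\big)$.*

*Proof.* For an even positive function $Y$ with $Y'>0$ on $x>0$, define $l(x)>0$ by $Y'/Y=l\tanh lx$. Call $Y$ *admissible* if $l$ is non-increasing. Admissibility implies the stated bound, since $l(0+)^2=Y''(0)/Y(0)$.

By approximation we may take $\zeta$ to be a step function. The function $e^{\Phi(\rho,\cdot)}-1$ is a multiple of $\cosh s_*x$ and is admissible. Going backwards in time, $e^{\zeta\Phi}-1$ undergoes two operations.

The first is the heat flow. Admissibility is equivalent to $\{x\ge0:Y(x)>C\cosh lx\}$ being an interval for all constants $C,l>0$. The flow multiplies $\cosh lx$ by a constant. On even functions its kernel is proportional to $e^{-(x^2+y^2)/2t}\cosh(xy/t)$, which is totally positive. It therefore cannot increase the number of sign changes, and it keeps their order when their number is unchanged [16]. So admissibility is preserved.

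The second is $Y\mapsto(1+Y)^\gamma-1$ with $0<\gamma<1$. Write $z=xY'/Y=\theta\tanh\theta$. Admissibility reads
$$xz'/z\le1+2\theta/\sinh2\theta,$$
and the right side decreases with $z$. The operation multiplies $z$ by $\gamma(1-e^{-v})/(1-e^{-\gamma v})$, where $v=\ln(1+Y)$. This factor is at most $1$ and decreases with $x$. Both $z$ and $xz'/z$ decrease, so the inequality persists. ∎

With $p_1=1-e^{-\zeta_0\Phi(0,0)}$, the lemma says
$$Z(x)\le1-p_1+p_1\cosh\big(x\sqrt{\varepsilon/p_1}\big).$$
The right side decreases with $p_1$, so we need a lower bound on $p_1$.

This is where equilibrium enters. The configuration $\sigma=0$ gives $F(0)\ge0$. Since $\lambda=0$ and $\zeta$ is non-decreasing, (2) yields
$$\zeta_0\Phi(0,0)\ge\frac{\zeta_0}2\int_0^\rho t\zeta\,dt\ge\frac{\zeta_0}4\big[\zeta_0q^2+(q+\rho)(\chi_0-\zeta_0q)\big]=\frac\varepsilon4[1+n(1-r)],$$
where $n=\rho/q$. Also $nr\le1$, because $\zeta_0\rho\le\chi_0$. Thus $p_1\ge p$, which is the first half of (II).

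Since $\zeta\ge\zeta_0$, the process $e^{-\zeta_0\Phi(t,X_t)}$ is a supermartingale. Together with (4), this gives
$$1-p_1\ge\mathbb E\,e^{-\Phi(\rho,X_\rho)}=1-\rho/s_*^2 .$$
Hence $V'^2\le\zeta_0^2qs_*^2\le\zeta_0^2q\rho/p=nr\ell^2$, and (II) holds.

### 4.2. Even $Q$ and $Q=\infty$

Condition (I) follows by integrating the next bound twice.

**Lemma 3.** *For even $Q\ge4$ and for $Q=\infty$, one has $\Phi_{xx}(0,x)\le\Phi_{xx}(0,0)$ for all $\rho,\zeta,\lambda$ and $x$.*

*Proof.* By approximation it suffices to treat finite $Q$ and step functions $\zeta$. Let $a$ be the spacing of the values of $s$. Continue $\Phi$ beyond time $\rho$ with $\zeta=1$. This lets us assume that the terminal weights are $e^{xs-Bs^2}$, with $B$ as large as we please.

Regard $\Phi_{xx}$ as a function $v(t,u)$ of $u=\Phi_x\in(-s_*,s_*)$. Then
$$v_t+v^2(\tfrac12v_{uu}+\zeta)=0,$$
and $v\to0$ uniformly as $|u|\to s_*$.

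*Reflections.* Let $u_0<s_*$ be a positive multiple of $a/2$. We claim that
$$d(t,z):=v(t,u_0+z)-v(t,u_0-z)\le0\qquad(0\le z<s_*-u_0).\tag{7}$$
At the terminal time let $\pi_1$ be the law of $s$ with mean $u_0+z$. Let $\pi_2$ be the reflection about $u_0$ of the law with mean $u_0-z$. These two laws have equal means, and their ratio is monotone on their common support. So $\pi_1-\pi_2$ changes sign at most three times, and its last sign is negative.

Where $d=0$ the variances also agree, and the third moment of $\pi_1$ is then strictly smaller than that of $\pi_2$. Since $vv_u$ is the third cumulant, $d_z<0$ at every zero of $d$. As $d=0$ at $z=0$, (7) holds at the terminal time.

For earlier times, with $v_\pm=v(t,u_0\pm z)$,
$$-d_t=\tfrac12v_+^2d_{zz}+(v_++v_-)\big(\tfrac12v_{uu}(t,u_0-z)+\zeta\big)d .$$
The coefficient of $d$ is bounded, because $u_0-z$ stays in a compact subset of $(-s_*,s_*)$. Also $d\le0$ at both ends of the interval. The maximum principle proves (7).

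*The central interval.* We next show that $\Phi_{xxx}\le0$ wherever $0\le\Phi_x\le a/2$. At the terminal time put $l=s/a-\frac12\in\{-Q/2,\dots,Q/2-1\}$. Let $\pi$ be its law and $-\delta\in[-\frac12,0]$ its mean.

Consider the differences $\pi(l)-\pi(-l)$ for $1\le l\le Q/2$. Either all are non-positive, or only the last is negative. In the first case $\langle l^3-l\rangle\le0$ term by term. In the second, $\langle l^3-l\rangle\le(Q^2/4-1)\langle l\rangle\le0$. The third cumulant is thus at most
$$-\delta\,(1-3\operatorname{Var}l-\delta^2).$$
As $B\to\infty$ the bracket tends uniformly to $(1-\delta)(1-2\delta)$. This settles the sign except near $x=0$. There $\Phi_{xxxx}$ converges to the fourth derivative of $\ln\cosh(ax/2)$, which is negative.

At earlier times use the martingale $\Phi_{xxx}(t,X_t)\exp(3\int\zeta\Phi_{xx}dt)$, started from the point in question. Stop it when $\Phi_x$ reaches $0$ or $a/2$. Its stopped value is non-positive, by symmetry, by (7), or by the terminal sign. This proves the claim.

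So $v(0,\cdot)$ is non-increasing on $[0,a/2]$. Finitely many reflections (7) bring any larger $u$ into this interval without decreasing $v$. ∎

### 4.3. The retrieval boundary

Consider the convex function
$$\Psi(\theta)=N^{-1}\mathbb E\ln\mathrm{Tr}\exp\big(-\beta H+\tfrac12\theta\beta AN|\mathbf m|^2\big),\qquad\Psi'(0)=\tfrac12\beta A\,\mathbb E\langle|\mathbf m|^2\rangle .$$
Condition on the patterns. The mean of the couplings contributes $AN|\mathbf m|^2/2+O(1)$ to $-H$. By Lindeberg's method, replacing the centred couplings by Gaussians of the same variances changes $\Psi$ by $O(c^{-1/2})$ as $N\to\infty$.

To leading order these variances are $(\alpha+\mathcal K_{ij})/N$, with $\mathcal K_{ij}=(\xi_i\cdot\xi_j)^2/(A^2c)-\alpha$. Gaussian interpolation removes $\mathcal K$ at a cost $O(\|\mathcal K\|/N)$. Expanding this finite-rank kernel in the orthogonal functions $1$, $(\xi^\mu)^2-A$ and $\xi^\mu\xi^{\mu'}$ shows that $\lim_N\|\mathcal K\|/N=O(c^{-1/2})$.

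We may therefore replace the network by the spin glass of section 2 with the additional exponent $\frac12(1+\theta)\beta AN|\mathbf m|^2$. In particular $\Psi(-1)\to F(0)$.

*Proof of theorem 2(b).* Use $|\mathbf m|^2\ge2mm_1-m^2$ with a small constant $m>0$. This produces the fields $\beta m\xi_i^1$. Lindeberg's method replaces $\xi^1_i$ by $\pm\sqrt A$ at a cost $O(m^3)$, and the signs can be gauged away. The result is a uniform field with $h^2=\beta Am^2/\sqrt\alpha$. In the limit, theorem 1 gives
$$\Psi'(0)\ge\Psi(0)-\Psi(-1)\ge\tfrac12\beta Am^2(\alpha^{-1/2}-1)+o(m^2)>0 .$$
The assertion on $\alpha_c$ follows from part (a) and the openness of the glassy set. ∎

*Proof of theorem 2(a).* Choose $\theta>0$ with $\gamma=(1+\theta)^2/\alpha\le1$. Each pattern shifts $z_{ij}$ by $\sqrt{\gamma/N}\,\hat\xi_i\hat\xi_j$, where $\hat\xi=\xi/\sqrt A$. By [11, theorem 1], the relative entropy of the array shifted by one pattern, with respect to the unshifted array, is
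$$N\sup_{t\ge0}\big[\psi(\gamma t)-\gamma t^2/4\big]+o(N).$$
Here $\psi(t)$ is the relative entropy of $\sqrt t\,\hat\xi+y$ with respect to $y$.

The Laplace transform of $\hat\xi$ has only imaginary zeros, so its product formula gives $\mathbb Ee^{x\hat\xi}\le e^{x^2/2}$. By the entropy inequality, the mutual information $t/2-\psi(t)$ is at least half the mean square of the posterior mean. That quantity equals $\psi'(t)$. Hence $\psi(t)\le t^2/4$, and the relative entropy above is $o(N)$.

The free energy per neuron is $O(N^{-1/2})$-Lipschitz in $(z_{ij})$. Talagrand's transport inequality [17] therefore lets us remove the patterns one at a time, each at a cost $o(1)$. Both $\Psi(\theta)$ and $\Psi(0)$ tend to $F(0)$, and convexity gives $\Psi'(0)\to0$. ∎

## 5. Concluding remarks

For $Q=3$, even $Q\ge4$ and $Q=\infty$, the equilibrium boundary between retrieval and the spin glass is the line $\alpha=1$ at every positive temperature. At small gain the capacity as $T\to0$ exceeds the replica-symmetric value by the factor $\pi/2$. No choice of $Q$, $b$ or $T>0$ improves it further.

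The difference between odd and even $Q$ noted in [1] reappears in the proof. Lemma 3 holds at any activity, whereas section 4.1 needs the equilibrium one.

For odd $Q\ge5$ only the upper bound is proved. We have not treated $T=0$ itself, metastable states, or the boundary with the paramagnet. A single condensed pattern already lowers the free energy in theorem 2(b), but we have not decided whether a mixture lowers it more.

## Appendix

We prove the proposition by assuming (I) or (II) and reaching a contradiction. Put $w=1+\varepsilon$. Decimals are rounded in the safe direction.

### A.1. Preliminary bounds

Bounding $V$ below by its tangent at $y$ gives a form of Hamilton's gradient estimate [18]:
$$\ln Z(x)\ge V(y)+V'(y)(x-y)+\tfrac12V'(y)^2.\tag{A.1}$$
Suppose $Z\le e^{\theta x^2/2}$. Take $x=V'(y)/\theta$ and average using (6), to obtain
$$3r/4+r/(2\theta)\le1 .$$
In case (I) this gives $r\le4\varepsilon/(2+3\varepsilon)$ and $r\le2/3$.

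In case (II), the bound $(1-e^{-z})^{-1}\le z^{-1}+0.53$ for $0<z\le\frac14$ gives
$$\ell^2\le\frac4{1+n(1-r)}+0.53\,\varepsilon,\qquad\Lambda:=n\ell^2\le4.53.\tag{A.2}$$
If $r\ge7/9$, then $\ell^2\le5r$, so
$$Z(x)\le0.8+0.2\cosh(\sqrt{5r}\,x)\le e^{0.6rx^2}.$$
In the last power-series comparison only the term of degree four has the wrong sign, and those of degrees two and eight dominate it. Taking $\theta=1.2r$, we conclude that $r\le7/9$ in all cases.

Standardize the variance by setting
$$g(y)^2=\sqrt w\,\exp\big[V(\sqrt w\,y)-\varepsilon y^2/2\big].$$
Then $\mathsf Eg^2=\mathsf Eg^2y^2=1$ and $(\ln g)''\ge-\varepsilon/2$. By (A.1), $V(y)\le\ln Z(x)+(y-x)^2/2$. The choice $x=y/w$ gives
$$g^2\le\sqrt w\,\sup_xZ(x)e^{-\varepsilon x^2/2}.\tag{A.3}$$
Define $j$ and $\eta$ by
$$j=4\mathsf Eg'^2=w\varepsilon r-\varepsilon^2=\eta\varepsilon^2 .$$
Thus $r=\varepsilon(1+\eta)/w$, $\eta\ge\varepsilon$, and $j\le\varepsilon(7-2\varepsilon)/9\le0.471$. In case (I), $\eta\le1$.

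By (6), the entropy $D=\mathsf Eg^2\ln g^2$ equals $\varepsilon r/4-(\varepsilon-\ln w)/2$. The ratio $D/j$ is smallest at $r=\varepsilon$, so
$$\frac{12D}j\ge R(\varepsilon):=6\int_0^1\frac{z^2\,dz}{1+\varepsilon z}.\tag{A.4}$$

Let $H_i$ be the monic Hermite polynomials, and put $\kappa=\mathsf Eg^2H_4=(Z''''(0)-3\varepsilon^2)/w^2$. In case (I), $\kappa\le0$. In case (II), $\kappa\le\varepsilon(\ell^2-3\varepsilon)/w^2$. In both cases
$$\kappa\le\varepsilon\big(\tfrac{36}{11}-2.47\varepsilon\big)/w^2\le0.47,\qquad\kappa+\varepsilon\le1.12 .$$

### A.2. The two lowest Hermite modes

Put $g_0=\mathsf Eg$, $\tilde g=g-g_0$, $\Delta=1-g_0^2$ and $B_i=-2g_0\mathsf EgH_i$. Define
$$\Theta=\frac{2B_2^2+B_4^2/12}{jg_0^2},\qquad\Theta'=\frac{4B_2^2+B_4^2/3}{jg_0^2}.$$
Let $g_i$ be the coefficients of $g$ in the orthonormal Hermite basis. Then $\Delta=\sum g_i^2$, $j=4\sum ig_i^2$ and $\mathsf Eg''^2=\sum i(i-1)g_i^2$, with sums over even $i\ge2$. Hence
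$$8\Delta\le j,\qquad16\Delta\le j+B_2^2/g_0^2,\qquad24\Delta\le j(1+\Theta),\tag{A.5}$$
$$4\mathsf Eg''^2\ge\max\{3j-2B_2^2/g_0^2,\ (5-\Theta')j\}.\tag{A.6}$$

We have $\mathsf E\tilde g^2H_2=B_2$ and $\mathsf E\tilde g^2H_4=\kappa+B_4$. The elementary inequality
$$\mathsf Ey^2f^2\le4\mathsf Ef'^2+2\mathsf Ef^2\tag{A.7}$$
gives $-\Delta\le B_2\le j+\Delta$. Since $H_2^2=H_4+4H_2+2$, the Cauchy–Schwarz inequality gives
$$B_2^2\le\Delta(\kappa+B_4+4B_2+2\Delta).\tag{A.8}$$

The bound on $(\ln g)''$ implies $g''+2tyg'+(t^2y^2+\varepsilon/2)g\ge0$ for every real $t$. Multiplying by $y^2$ and averaging gives
$$(1+t)^2B_4+(1+6t+6t^2+\varepsilon/2)B_2\le(\varepsilon+6t^2)g_0^2 .$$
For $B_2\ge0$, the choice $t=\varepsilon/4$ yields $B_4+wB_2\le\varepsilon$. For $B_2<0$, the choice $t=0$ yields $B_4\le\varepsilon+\Delta$. Bounding $-B_4$ by (A.8), we obtain
$$|B_4|+w\max(B_2,0)\le K:=\max(\varepsilon+\Delta,\ \kappa+11\Delta).$$

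For $B_2\ge0$, (A.8) now gives $B_2^2\le\Delta(1.12+3B_2+2\Delta)$. Starting from $\Delta\le0.059$ and alternating with (A.5), we find $B_2^2\le2.36\Delta$, then $\Delta\le j/13.4$, then $B_2^2\le2\Delta$. These bounds on $B_2^2$ are trivial when $B_2<0$. Finally,
$$\Delta\le j/13.9,\qquad|B_2|\le\min(0.38\sqrt j,\ 1.072\,j).\tag{A.9}$$

If $K\le k\sqrt j$ and $|B_2|\le\tau\sqrt j$, convexity in $B_2$ gives
$$\begin{aligned}g_0^2\Theta&\le\max\{k^2/12+2\Delta^2/j,\ \ 2\tau^2+(k-w\tau)^2/12\},\\ g_0^2\Theta'&\le\max\{k^2/3+4\Delta^2/j,\ \ 4\tau^2+(k-w\tau)^2/3\}.\end{aligned}\tag{A.10}$$
Here $w$ may be replaced by any lower bound for it.

### A.3. Case (I), and case (II) with $\varepsilon\ge0.55$

The function $\omega(z)=(z^2\ln z^2-z^2+1)/(2(z-1)^2)$ is increasing, because the second derivative of its numerator is. If $g\le\bar g$, then $D\le2\omega(\bar g)\,\mathsf E(g-1)^2$. With (A.4) and (A.5),
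$$R(\varepsilon)\le\frac{2\omega(\bar g)}{1+g_0}\cdot\frac{24\Delta}j\le\frac{2\omega(\bar g)}{1+g_0}(1+\Theta).\tag{A.11}$$
We show that this fails.

In case (I), (A.3) allows $\bar g=w^{1/4}$. If $\varepsilon\le\frac14$, then $j\le\frac1{16}$ and $\omega\le1.02$. Also $24\Delta/j\le1.5(1+1.16j)$, by (A.5) and (A.9). The middle term of (A.11) is below $1.65$, whereas $R(\frac14)>1.68$.

In all remaining cases $\bar g\le1.6$, as the table below confirms for (II). So $|\tilde g|\le1$ and
$$B_2\le4\Delta+\mathsf E(y^2-5)_+\le4\Delta+0.046.\tag{A.12}$$
Together with (A.9), this allows $\tau=0.265$. Also $g_0^2\ge0.966$.

For case (I) with $\varepsilon\le0.55$, take $k=\varepsilon^{-1/2}+0.05$ and $\omega\le1.04$.

- On $[0.25,0.4]$ we get $\Theta\le0.41$. The right side of (A.11) is below $1.49$, while $R>1.54$.
- On $[0.4,0.55]$ we get $\Theta\le0.29$. The right side is below $1.36$, while $R>1.42$.

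Now let $\varepsilon\ge0.55$, in either case. Then $\kappa\le0.439$ and $\varepsilon^3\le j\le0.471$. So $k=1.4$ is allowed, which gives $\Theta\le0.23$ and $\Delta\le j/19.5$. Inserting this into $K$ and (A.12) improves the constants to
$$\tau=0.208,\qquad k=\varepsilon^{-1/2}+0.036,\qquad g_0^2\ge0.9758 .$$
In case (II), $p\ge p_0:=1-e^{-11\varepsilon/36}$. In both cases (A.3) allows any $\bar g\ge w^{1/4}\sqrt G$, where
$$G=\max_z\,(1-p_0+p_0\cosh z)\,e^{-p_0z^2/2}$$
decreases with $p_0$. In each row below, $G$ and $\Theta$ are bounded using the left endpoint, and $w^{1/4}$ and $R$ using the right endpoint.

| $\varepsilon$ | $G\le$ | $\bar g$ | $\omega(\bar g)\le$ | $\Theta\le$ | right side of (A.11) $\le$ | $R\ge$ |
|---|---|---|---|---|---|---|
| 0.55–0.58 | 2.00 | 1.59 | 1.174 | 0.186 | 1.402 | 1.403 |
| 0.58–0.62 | 1.81 | 1.52 | 1.155 | 0.178 | 1.370 | 1.375 |
| 0.62–0.66 | 1.62 | 1.45 | 1.136 | 0.170 | 1.338 | 1.348 |
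| 0.66–0.70 | 1.48 | 1.39 | 1.120 | 0.162 | 1.310 | 1.322 |
| 0.70–0.74 | 1.37 | 1.35 | 1.108 | 0.155 | 1.288 | 1.298 |
| 0.74–7/9 | 1.28 | 1.31 | 1.097 | 0.149 | 1.269 | 1.275 |

Every row contradicts (A.11).

### A.4. Case (II) with $\varepsilon\le0.55$

Let $\varphi=-2g'/g=\varepsilon y-\sqrt w\,V'(\sqrt w\,y)$, and write $\langle\cdot\rangle=\mathsf E[g^2\,\cdot\,]$. Then $\langle\varphi^2\rangle=\langle\varphi'\rangle=j$. The bound on $V''$ in (6) becomes
$$\langle\varphi'^2\rangle\le\varepsilon^3+(1+3\varepsilon)j .$$
Integration by parts gives
$$\langle\varphi'^2\rangle=4\mathsf Eg''^2+\tfrac13\big\langle\varphi^2\,(y\varphi+\varphi^2/4)\big\rangle .$$
By (II), $(\varphi-\varepsilon y)^2\le wr\Lambda$. For $0\le\delta\le\frac14$, completing the square gives
$$y\varphi+\frac{\varphi^2}4+\delta y^2\ge-\frac{(1-\delta)(\varphi-\varepsilon y)^2}{4\varepsilon+\varepsilon^2+4\delta}.$$
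Combining these with (A.7) for $f=g'$, we find
$$\Big(1-\frac{4\delta}3\Big)\frac{4\mathsf Eg''^2}j-\frac{2\delta}3-\frac{(1-\delta)wr\Lambda}{3(4\varepsilon+\varepsilon^2+4\delta)}\le1+3\varepsilon+\frac\varepsilon\eta.\tag{A.13}$$
For $\delta=0$, (A.6) turns this into
$$U+3\varepsilon+\frac\varepsilon\eta+\frac{(1+\eta)\Lambda}{3(4+\varepsilon)}\ge4.\tag{A.14}$$
Here we may take $U=\Theta'$. By (A.9), we may also take $U=2+2.31j$ when $j\le\frac1{16}$.

In (A.10) we use $\tau=0.38$ and
$$k=\eta^{-1/2}\max\Big\{1+\frac{\varepsilon\eta}{13.9},\ \ \frac1{w^2}\Big[\frac4{1+n_0(1-r)}-2.47\varepsilon\Big]+0.8\,\varepsilon\eta\Big\}.$$
We may always take $n_0=1$, and we may take $n_0=1.4$ if $n\ge1.4$. Substituting $r=\varepsilon(1+\eta)/w$ and expanding in powers of $\eta$ shows that $k$ is convex in $\sqrt\eta$.

**The range $\eta\ge1$.** At $\eta=1$ we have $k\le2/w$, and at $r=7/9$ we have $k\le1.6$. By convexity, $k\le\max(2/w,1.6)$ throughout.

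If $\varepsilon\le\frac14$, this gives $\Theta'\le1.5$. With $\delta=\frac14-\varepsilon$, the left side of (A.13) is at least $1.28+2.98\varepsilon$. This exceeds $1+4\varepsilon$, a contradiction.

If $\frac14\le\varepsilon\le0.55$, it gives $\Theta'\le1.03$. The left side of (A.14) is then at most
$$1.03+4\varepsilon+\frac{1.175\,w}{\varepsilon(4+\varepsilon)} .$$
This convex function is below $3.96$ at both endpoints, again a contradiction.

**The range $\varepsilon\le\eta\le1$.** Use $g_0^2\ge1-\varepsilon^2/13.9$ and $\Delta^2/j\le j/193$. When $n\le1.4$ and $\varepsilon\le\frac14$, (A.2) also gives
$$\Lambda\le\frac{5.6}{2.4-1.4r}+0.742\,\varepsilon\le4.53 .$$
Each resulting upper bound for the left side of (A.14) is convex in $\sqrt\eta$. So it suffices to check $\eta=1$ and $\eta=\varepsilon$.

At $\eta=1$ and $\varepsilon\le\frac14$, either choice of $U$ gives at most $3.9$. At $\eta=1$ and $\varepsilon\ge\frac14$, the choice $U=\Theta'$ gives at most $3.96$, as above.

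At $\eta=\varepsilon$ we have the following bounds.

| $\varepsilon$ | $n$ | $\Lambda\le$ | $U$ | $k\sqrt\varepsilon\le$ | left side of (A.14) $\le$ |
|---|---|---|---|---|---|
| 0–0.183 | any | 4.53 | $2+2.31j$ | – | 3.991 |
| 0.183–0.228 | $\le1.4$ | 2.92 | $2+2.31j$ | – | 3.995 |
| 0.228–0.25 | $\le1.4$ | 2.92 | $\Theta'$ | 1.17 | 3.99 |
| 0.183–0.25 | $\ge1.4$ | 4.53 | $\Theta'$ | 1.04 | 3.98 |
| 0.25–0.35 | any | 4.53 | $\Theta'$ | 1.12 | 3.91 |
| 0.35–0.55 | any | 4.53 | $\Theta'$ | 1.03 | 3.98 |

To check a row, bound $g_0^{-2}$ and the last term of (A.14) by their values at the right endpoint. What remains is convex in $\varepsilon$, so only the two endpoints need to be evaluated. Every row contradicts (A.14), and the proposition is proved. ∎

## References

[1] Bollé D, Carlucci D M and Shim G M 2000 Thermodynamic properties of extremely diluted symmetric Q-Ising neural networks, arXiv:cond-mat/0002200

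[2] Watkin T L H and Sherrington D 1991 *Europhys. Lett.* **14** 791

[3] Canning A and Naef J-P 1992 *J. Physique I* **2** 1791

[4] Toulouse G 1980 *J. Physique Lett.* **41** L447

[5] Lopatto P 2026 Full replica symmetry breaking in the Sherrington–Kirkpatrick model, arXiv:2607.11756

[6] Zhou Y 2025 Existence of full replica symmetry breaking for the Sherrington–Kirkpatrick model at low temperature, preprint

[7] Pei Y R 2026 Vertical and reentrant ferromagnetic boundaries below the Nishimori point, arXiv:2609.37479

[8] Ghatak S K and Sherrington D 1977 *J. Phys. C* **10** 3149

[9] Panchenko D 2005 Free energy in the generalized Sherrington–Kirkpatrick mean field model, arXiv:math/0405362

[10] Crisanti A and Leuzzi L 2002 First order phase transition and phase coexistence in a spin-glass model, arXiv:cond-mat/0204349

[11] Lelarge M and Miolane L 2019 Fundamental limits of symmetric low-rank matrix estimation, arXiv:1611.03888

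[12] Feldmann H and Oppermann R 2000 Replica symmetry breaking solution for the fermionic Ising spin glass and the Ghatak–Sherrington model, arXiv:cond-mat/9910034

[13] Auffinger A and Chen W-K 2015 *Probab. Theory Relat. Fields* **161** 817; *Commun. Math. Phys.* **335** 1429

[14] Jagannath A and Tobasco I 2016 *Proc. Am. Math. Soc.* **144** 3135; 2017 *Probab. Theory Relat. Fields* **167** 615

[15] Chen H-B 2023 Parisi PDE and convexity for vector spins, preprint

[16] Karlin S 1968 *Total Positivity* (Stanford University Press)

[17] Talagrand M 1996 *Geom. Funct. Anal.* **6** 587

[18] Hamilton R S 1993 *Commun. Anal. Geom.* **1** 113
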